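# SHARP STABILITY ESTIMATES FOR FIRST-ORDER STATE CONSTRAINTS ACTIVE AT THE INITIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theorems for state constrained optimal control usually require that no constraint be active at the initial time. This excludes every problem restarted from a point of a boundary arc. We remove the requirement for nonlinear problems with several first-order state constraints, near a Lipschitz continuous extremal that satisfies smoothness, independence, and coercivity conditions. Up to constant factors and a term of the size of the perturbation, the distance between two locally optimal controls, in every $L^\alpha$ norm, is the norm of an explicit function built from the multipliers. No assumption is made on the contact set. It follows that the control is Lipschitz stable in $L^1$ and Hölder stable in $L^\alpha$ with the best possible exponent $(\alpha+1)/(2\alpha)$. Away from the final time, the locally optimal feedback is a Lipschitz function of the time, the state, and the square roots of the constraint slacks.

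**Key words.** optimal control, state constraints, stability, optimal feedback, Kato inequality

**AMS subject classifications.** 49K40, 49N35, 90C31

## 1. Introduction

This paper concerns the dependence on $(p,\xi)$ of the solutions of the problem

$$\text{minimize }\int_0^1h_p(x,u)\,dt\quad\text{subject to}\quad \dot x=f_p(x,u),\quad x(0)=\xi,\quad g_p(x(t))\le0\ \text{ on }[0,1].\tag{1}$$

Here $x\in W^{1,\infty}$ and $u\in L^\infty$ are vector valued, $g_p$ has $k$ components, and $p$ ranges over a convex subset of a normed space. We write $y=-g_p(x)$ for the *slack*. The Euclidean norm is $|\cdot|$, the positive and negative parts in $z=z_+-z_-$ are taken componentwise, and an index set used as a subscript selects components, rows, or columns. The letter $c$ stands for a generic constant, and $a\asymp b$ means $c^{-1}b\le a\le cb$.

As in Dontchev and Hager [7], put $w=(x,\psi,u,\nu)$ and
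$$H_p(w)=h_p(x,u)+\psi^{\mathsf T}f_p(x,u)-\nu^{\mathsf T}\nabla g_p(x)f_p(x,u).$$
An *extremal* for $(p,\xi)$ is a Lipschitz continuous solution $w$ of

$$\dot x=f_p(x,u),\qquad\dot\psi=-\nabla_xH_p(w),\qquad 0=\nabla_uH_p(w),\tag{2}$$
$$x(0)=\xi,\qquad\psi(1)=0,\tag{3}$$
$$y\ge0,\quad\dot\nu\ge0,\quad y^{\mathsf T}\dot\nu=0\ \text{ a.e.},\qquad\nu(1)\le0,\quad y(1)^{\mathsf T}\nu(1)=0.\tag{4}$$

We fix an extremal $w_*$ for $(p_*,\xi_*)$ and let $\mathcal A(t)$ be its set of active indices at time $t$. Along $w_*$, define
$$A=\nabla_xf,\quad B=\nabla_uf,\quad K=\nabla g,\quad Q=\nabla_{xx}H,\quad M=\nabla_{xu}H,\quad R=\nabla_{uu}H,$$
and $q(x,u)=x^{\mathsf T}Qx+2x^{\mathsf T}Mu+u^{\mathsf T}Ru$. Three conditions are in force throughout.

**Smoothness.** For $p$ near $p_*$ and $(x,u)$ near the reference curve, the functions $f_p,h_p$ and their derivatives in $(x,u)$ up to order two are Lipschitz continuous in $(x,u,p)$. The same holds for $g_p$ up to order three.

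**Independence.** For each $t\in[0,1]$, the rows of $K(t)B(t)$ with indices in $\mathcal A(t)$ are linearly independent.

**Coercivity.** For some $\gamma>0$, we have $\int_0^1q(x,u)\,dt\ge\gamma\|u\|_{L^2}^2$ whenever $u\in L^2$, $\dot x=Ax+Bu$, and $x(0)=0$.

The $L^2$ Lipschitz estimate of [7] rests on conditions of this kind together with the hypothesis $\mathcal A(0)=\emptyset$. We ask what takes its place when this hypothesis is dropped. The question arises as soon as one wants a feedback law, since every point of the trajectory then serves as an initial point.

The estimate itself does not survive. Minimize $\int_0^1(u^2/2+x)\,dt$ subject to $\dot x=u$, $x\ge0$, and $x(0)=\xi\in[0,1/2]$. The solution is $u(t)=-(\sqrt{2\xi}-t)_+$, whose $L^2$ norm has order $\xi^{3/4}$. The multiplier at $\xi=0$ is $\nu_*(t)=t-1$. Thus $|u|$ is the depth of a volume $\xi$ of water poured onto the graph of $\nu_*$. We shall prove that this description gives the correct order of magnitude in general.

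Let $w,\bar w$ be extremals for $(p,\xi),(\bar p,\bar\xi)$. Write $\delta w=w-\bar w$, and similarly for other quantities, and set
$$E=\|\delta p\|+|\delta\xi|,\qquad\Delta_i=|y_i(0)-\bar y_i(0)|.$$
Let $\mu_i$ be the $i$th multiplier of the extremal that starts with the smaller $i$th slack: $\mu_i=\bar\nu_i$ if $\bar y_i(0)\le y_i(0)$, and $\mu_i=\nu_i$ otherwise. Define

$$\pi=\sum_{i=1}^k\pi_i,\qquad\pi_i(t)=(\ell_i-\mu_i(t))_+,\qquad\int_0^1\pi_i\,dt=\Delta_i,\tag{5}$$

where the last equation determines the level $\ell_i\ge\mu_i(0)$. Each $\pi_i$ is nonincreasing. Given $r>0$, we call $w$, with its parameter $p$, *close* if $\|w-w_*\|_{L^\infty}\le r$ and $\|p-p_*\|\le r$.

**THEOREM 1.1.** *Suppose that smoothness, independence, and coercivity hold at the extremal $w_*$, and let $r$ be sufficiently small. For every $(p,\xi)$ near $(p_*,\xi_*)$ with $g_p(\xi)\le0$, there is exactly one close extremal, and its pair $(x,u)$ is a strict local minimizer of* (1) *in $L^\infty$. Any two close extremals satisfy $\|\delta x\|_{W^{1,1}}+\|\delta\psi\|_{W^{1,1}}\le cE$ and*

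$$\int_0^t(E+|\delta u|)\,ds\asymp\int_0^t(E+\pi)\,ds,\qquad0<t\le1,\tag{6}$$
$$E+\|\delta u\|_{L^\alpha}\asymp E+\|\pi\|_{L^\alpha},\qquad1\le\alpha\le\infty.\tag{7}$$

*The same relations hold with $\delta\nu$ in place of $\delta u$. The constants do not depend on the two extremals, on $t$, or on $\alpha$.*

Although the constraints interact through the dynamics and the cost, (5) treats them one at a time.

**COROLLARY 1.2.** *Under the same hypotheses, close extremals have the following properties.*

(a) $\|\delta u\|_{L^\alpha}+\|\delta\nu\|_{L^\alpha}\le cE^{\frac12+\frac1{2\alpha}}$ *for $1\le\alpha\le\infty$.*

(b) $\|\delta u\|_{W^{1,1}}+\|\delta\nu\|_{W^{1,1}}\le c\big(E+\sum_i|\sqrt{y_i(0)}-\sqrt{\bar y_i(0)}|\big)$.

(c) *Let $1<\alpha\le\infty$ and $\bar w=w_*$. The bound $\|u-u_*\|_{L^\alpha}=O(E)$ holds as $(p,\xi)\to(p_*,\xi_*)$, $g_p(\xi)\le0$, if and only if $\nu_*$ is constant near $t=0$.*

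The example shows that the exponent in (a) is best possible for every $\alpha$. More generally, if $\bar w=w_*$ and $\nu_{*i}(t)-\nu_{*i}(0)\asymp t^a$ near $0$, then (5) gives $\|\pi_i\|_{L^\alpha}\asymp\Delta_i^{(a+1/\alpha)/(a+1)}$ for small $\Delta_i$.

Section 2 develops our main tool, a differential inequality for vector valued functions. The perturbed extremals are constructed in section 3 and compared in section 4. Section 5 treats the feedback and the value function, and identifies their leading singular term under strict complementarity. Earlier work is discussed in section 6.

## 2. A Kato inequality for systems

If scalar functions satisfy $\ddot z=m$ and $zm\ge0$, then $|z|''\ge|m|$. For a system $\ddot z=\Gamma m$, the absolute value must be replaced by a norm adapted to $\Gamma$.

**LEMMA 2.1.** *For each symmetric positive definite $k\times k$ matrix $\Gamma$, there is a norm $\Psi$ on $\mathbf R^k$ such that*

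$$\Psi(z+\Gamma m)\ge\Psi(z)+|m|\quad\text{whenever }z_im_i\ge0\text{ for all }i.\tag{8}$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. For a proper subset $I$ of $\{1,\dots,k\}$, let $\Psi_I$ be a norm for $\Gamma_{II}$ with the stated property. Give $\mathbf R^k$ the inner product $\langle v,z\rangle=v^{\mathsf T}\Gamma^{-1}z$, with norm $\|\cdot\|$, and let $P_I$ be the orthogonal projection onto $\{v:v_I=0\}$.

Take $C$ such that $|v_i|\le C\|v\|$ for all $v$ and $i$, and $\|e_i\|\le C$ for the coordinate vectors $e_i$. Working downward, choose $1=a_k>a_{k-1}>\dots>a_0=0$, and then $\beta>0$, so that
$$\frac{a_{j+1}-a_j}{4C}\ge C\sqrt{2a_j}+2\beta,\qquad0\le j<k.$$
For small $\epsilon>0$, define
$$N_I(z)=(1+a_{|I|})\|P_Iz\|+\epsilon\Psi_I(z_I),\qquad N=\max_IN_I,$$
with the maximum taken over proper subsets. Since $N_\emptyset=\|\cdot\|$, the function $N$ is a norm.

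Let $\|z\|=1$, let $I$ attain the maximum at $z$, and put $j=|I|$ and $v=P_Iz$. The $O$ terms below are uniform in $z$. From $N_I(z)\ge1$ we obtain
$$\|v\|\ge\tfrac12-O(\epsilon),\qquad\|z-v\|^2\le2(1-\|v\|)\le2a_j+O(\epsilon).$$
For $i\notin I$, put $v'=P_{I\cup\{i\}}z=P_{I\cup\{i\}}v$. Then $(1+a_{j+1})\|v'\|\le(1+a_j)\|v\|+O(\epsilon)$. This follows from maximality if $j+1<k$, and from $v'=0$ if $j+1=k$. Since $v-v_ie_i$ lies in the range of $P_{I\cup\{i\}}$,
$$C|v_i|\ge\|v-v'\|\ge\|v\|-\|v'\|\ge\tfrac14(a_{j+1}-a_j)-O(\epsilon).$$
For small $\epsilon$, it follows that $|v_i|\ge|z_i-v_i|+\beta$. In particular, $v_iz_i>0$.

Now let $m$ be as in (8). Then $v_im_i\ge\beta|m_i|$ for $i\notin I$, while $v_I=0$. Hence
$$\|P_I(z+\Gamma m)\|\ge\frac{\langle v,z+\Gamma m\rangle}{\|v\|}=\|v\|+\frac{v^{\mathsf T}m}{\|v\|}\ge\|v\|+\beta|m_{I^c}|.$$
The induction hypothesis gives
$$\Psi_I((z+\Gamma m)_I)\ge\Psi_I(z_I)+|m_I|-O(1)|m_{I^c}|.$$
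Thus, for small $\epsilon$, we have $N(z+\Gamma m)\ge N_I(z+\Gamma m)\ge N(z)+\epsilon|m|$. Homogeneity extends this to all $z\ne0$, and taking $z=sm$ with $s\downarrow0$ covers $z=0$. We set $\Psi=N/\epsilon$. □

**LEMMA 2.2.** *Let $\Psi$ satisfy* (8) *and $\Psi\le L|\cdot|$. Suppose that $z\in W^{2,\infty}$ and $m\in L^\infty$ on a compact interval, with $z_im_i\ge0$ a.e. for each $i$. Then $\varphi=\Psi(z)$ satisfies*
$$\varphi''\ge|m|-L|\ddot z-\Gamma m|$$
*in the sense of distributions.*

*Proof.* Let $D_hz(t)=h^{-2}(z(t+h)-2z(t)+z(t-h))$. By convexity and (8),
$$D_h\varphi\ge2h^{-2}\big[\Psi(z+\tfrac12h^2D_hz)-\Psi(z)\big]\ge|m|-L|D_hz-\Gamma m|\quad\text{a.e.}$$
As $h\to0$, $D_hz$ tends to $\ddot z$ locally in $L^1$. □

In particular, $\varphi$ is Lipschitz and semiconvex. It has one-sided derivatives everywhere, $\varphi''$ is a finite measure, and we may integrate by parts.

## 3. Existence of perturbed extremals

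The radius $r$ will be decreased finitely many times, and the constants $c$ do not increase when this is done. Coercivity implies that $R(t)$ is uniformly positive definite [7, Lemma 3.7]. Near the reference curve, we can therefore define
$$G_p(w)=\nabla g_p\nabla_uf_p,\qquad\Gamma_p(w)=G_p(\nabla_{uu}H_p)^{-1}G_p^{\mathsf T}.$$
Differentiating the last equation of (2) along a close Lipschitz solution yields

$$\dot u=U_p(w)+(\nabla_{uu}H_p)^{-1}G_p^{\mathsf T}\dot\nu,\qquad\ddot y=S_p(w)-\Gamma_p(w)\dot\nu,\tag{9}$$

where all coefficients are Lipschitz in $(w,p)$. For two close solutions of (2), put $e=\|\delta p\|+|\delta x|+|\delta\psi|$. Subtracting the equations $\nabla_uH=0$, and likewise the equations $\dot y=-\nabla g\,f$, gives the pointwise bounds

$$|\delta u|\le c(e+|\delta\nu|),\qquad|G_p(w)^{\mathsf T}\delta\nu|+|\delta\dot y|\le c(e+|\delta u|),\tag{10}$$
$$|\delta\dot y+\Gamma_p(w)\delta\nu|\le c(e+r|\delta\nu|).\tag{11}$$

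Next we localize in time. Given $t_0\in[0,1]$, let $J=\mathcal A(t_0)$ and $\Gamma=\Gamma_{p_*}(w_*(t_0))_{JJ}$. By independence, $\Gamma$ is positive definite and some vector $v$ satisfies $K_i(t_0)v=-2$ for $i\in J$. Take $\Psi$ and $L$ from section 2. For $(w,p)$ near $(w_*(t_0),p_*)$, the following hold:

(i) $y_i>0$ for $i\notin J$.

(ii) The rows of $G_p(w)_J$ are uniformly independent, and $(\nabla g_p(x)v)_i\le-1$ for $i\in J$.

(iii) $|\Gamma_p(w)_{JJ}-\Gamma|\le\beta$, where $\beta>0$ depends only on $\Gamma$, satisfies $L\beta\le1/4$, and is small enough for the proof of Lemma 3.2.

By compactness, there are a finite list of such data $(J,\Gamma,\Psi,L,v)$, an integer $N\ge3$, and a radius $r$ with the following property. On each subinterval of length at most $2/N$, one member of the list satisfies (i)–(iii) for all close $(w,p)$. Put
$$\rho=1/N,\qquad T_j=[j\rho,(j+2)\rho],\qquad0\le j\le N-2.$$
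When we work on $T_j$, the symbols $J,\Gamma,\Psi,L,v$ refer to that interval.

**LEMMA 3.1.** *Suppose that two close Lipschitz solutions of* (2) *satisfy*
$$\delta\psi(1)=0,\qquad\delta y^{\mathsf T}\delta\dot\nu\le0\ \text{ a.e.},\qquad\delta y(1)^{\mathsf T}\delta\nu(1)\ge0,$$
*and that $\delta\nu_{J^c}$ is constant on each $T_j$ and zero on the last one. Then, for $0\le\theta\le\rho$ and $E_\theta=\|\delta p\|+|\delta x(\theta)|$,*
$$\|\delta w\|_{L^2(\theta,1)}^2\le cE_\theta(E_\theta+|\delta\nu(\theta)|),$$
*with $c$ independent of $\theta$. In particular, this holds for any two close extremals.*

*Proof.* All norms and integrals are over $(\theta,1)$. Let $D=E_\theta+\|\delta u\|_{L^2}$. Gronwall's inequality gives $\|\delta x\|_{L^\infty}\le cD$.

We next bound the multipliers, working backward through the $T_j$ as in [7, Lemma 3.10]. On $T_j$, (10) and (ii) imply $|\delta\nu|\le c(e+|\delta u|+|\delta\nu_{J^c}|)$. The constant $\delta\nu_{J^c}$ is zero on the last interval. On the others, it is bounded by $\rho^{-1/2}\|\delta\nu\|_{L^2(T_j\cap T_{j+1})}$. Gronwall's inequality for the adjoint equation, applied on each interval in turn, gives
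$$\|\delta\psi\|_{L^\infty}+\|\delta\nu\|_{L^2}\le cD.$$

Up to errors bounded by $c(\|\delta p\|+r|\delta w|)$, we have
$$\begin{aligned}\delta\dot x&=A\delta x+B\delta u,&\delta\dot\psi&=-A^{\mathsf T}\delta\psi-Q\delta x-M\delta u+(\dot K+KA)^{\mathsf T}\delta\nu,\\-\delta\dot y&=(\dot K+KA)\delta x+KB\delta u,&0&=R\delta u+M^{\mathsf T}\delta x+B^{\mathsf T}\delta\psi-(KB)^{\mathsf T}\delta\nu.\end{aligned}$$
Hence the derivative of $\delta\psi^{\mathsf T}\delta x$ is $-q(\delta x,\delta u)-\delta\nu^{\mathsf T}\delta\dot y$, up to an error with $L^1$ norm at most $c(E_\theta+rD)D$. Integration by parts and the sign hypotheses give $-\int\delta\nu^{\mathsf T}\delta\dot y\le\delta\nu(\theta)^{\mathsf T}\delta y(\theta)$. Therefore
$$\int q(\delta x,\delta u)\le c(E_\theta+rD)D+cE_\theta|\delta\nu(\theta)|.$$

The solution of $\dot z=Az+B\delta u$, $z(\theta)=0$, differs from $\delta x$ by at most $c(E_\theta+rD)$. Applying coercivity to $(z,\delta u)$, extended by zero to $[0,\theta]$, we find

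$$\int q(\delta x,\delta u)\ge\gamma\|\delta u\|_{L^2}^2-c(E_\theta+rD)D.\tag{12}$$

For small $r$, the last two inequalities imply $D^2\le cE_\theta(E_\theta+|\delta\nu(\theta)|)$. Finally, two close extremals satisfy the hypotheses by (3), (4), and (i). □

We construct extremals by a shifted penalty method. For $0<\epsilon\le1$, an *$\epsilon$-extremal* is a Lipschitz solution of (2), (3), and

$$\dot\nu=(\dot\nu_*-y/\epsilon)_+,\qquad\nu(1)=\min\{0,\nu_*(1)+y(1)/\epsilon\}.\tag{13}$$

The shift makes $w_*$ an $\epsilon$-extremal for every $\epsilon$. By (i) and the monotonicity in $y$ of the right sides of (13), Lemma 3.1 applies to any two close $\epsilon$-extremals.

**LEMMA 3.2.** *Every close extremal, and every close $\epsilon$-extremal with $y(0)\ge0$, satisfies $|\dot w|\le c$ a.e., with $c$ independent of $\epsilon$. In the second case, $|y_-|\le c\epsilon$.*

*Proof.* By (2) and (9), the first claim reduces to a bound for $\dot\nu$. On $T_j$ we have $\dot\nu_{J^c}=0$, so we retain only the components in $J$. For an extremal, $\ddot y_i=0$ a.e. on $\{y_i=0\}$, and thus $\dot\nu^{\mathsf T}\ddot y=0$ a.e. Now (9) and (ii) give $|\dot\nu|\le c$.

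For an $\epsilon$-extremal, $|\dot\nu-y_-/\epsilon|\le|\dot\nu_*|$, so it suffices to prove the second claim. Let $\Pi$ be the projection onto the nonnegative orthant in the inner product defined by $\Gamma^{-1}$, and put
$$\zeta=\Gamma^{-1}(y-\Pi y),\qquad\phi=\tfrac12\zeta^{\mathsf T}(y-\Pi y).$$
As a function of $y$, $\phi$ is convex with Lipschitz gradient $\zeta$. Hence $\ddot\phi\ge\zeta^{\mathsf T}\ddot y$ a.e. Moreover,
$$\phi\asymp|y_-|^2,\qquad-\zeta^{\mathsf T}\Gamma y_-=(\Pi y-y)^{\mathsf T}y_-\ge|y_-|^2,\qquad|\zeta|\le C|y_-|,$$
where $C$ depends only on $\Gamma$. Taking $C\beta\le1/2$ in (iii), we deduce from (9) that
$$\ddot\phi\ge\frac{|y_-|^2}{2\epsilon}-c|y_-|\ge\frac{c_1^2}{\epsilon}\phi-c\epsilon$$
for some $c_1>0$. If $t_1,t_2$ are the endpoints of $T_j$, the maximum principle yields
$$\phi(t)\le c\epsilon^2+\sum_{l=1}^2\phi(t_l)\exp\big(-c_1|t-t_l|/\sqrt\epsilon\big).$$
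Here $\phi$ is uniformly bounded and $\phi(0)=0$. Also $\phi(1)\le c\epsilon^2$, because (13) implies $y(1)\ge\epsilon\nu(1)$. Each $t$ lies in some $T_j$ at distance at least $\rho/2$ from those endpoints of $T_j$ that differ from $0$ and $1$. On that interval, $\phi(t)\le c\epsilon^2$. □

**LEMMA 3.3.** *For $(p,\xi)$ near $(p_*,\xi_*)$ with $g_p(\xi)\le0$, there is a unique close extremal, and it satisfies $\|w-w_*\|_{L^\infty}\le r/2$.*

*Proof.* Uniqueness follows from Lemma 3.1 with $\theta=0$. Let $E=\|p-p_*\|+|\xi-\xi_*|$. For $0\le s\le1$, set

$$p(s)=p_*+s(p-p_*),\qquad\xi(s)=\xi_*+s(\xi-\xi_*)+CE\min\{s,1-s\}\,v,\tag{14}$$

with $v$ taken from $T_0$. Extend this path by constants to all real $s$. Both of its ends are feasible, so the constraint violation along the straight segment is at most $cE\min\{s,1-s\}$. By (i) and (ii), a sufficiently large fixed $C$ gives $g_{p(s)}(\xi(s))\le0$ when $E$ is small.

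Fix $\epsilon$, and let $\Sigma$ be the set of $s$ for which $(p(s),\xi(s))$ has a close $\epsilon$-extremal. For such a solution, Lemma 3.1 gives $\|w-w_*\|_{L^2}^2\le cE$. For uniformly bounded and uniformly Lipschitz functions, $\|\cdot\|_{L^\infty}\le c\|\cdot\|_{L^2}^{2/3}$ [7, Lemma 3.1]. Thus Lemma 3.2 gives
$$\|w-w_*\|_{L^\infty}\le cE^{1/3}\le r/2$$
for small $E$, independently of $\epsilon$. The set $\Sigma$ contains $0$ and is closed by the Arzelà–Ascoli theorem.

To see that $\Sigma$ is open, take one of these solutions and eliminate $u$ near it from $\nabla_uH=0$. Then (2) and the first equation of (13) form a Carathéodory system that is Lipschitz in $(x,\psi,\nu)$. Its solutions with $x(0)=\xi(s)$ and $p=p(s)$ remain close for nearby values of $(s,\psi(0),\nu(0))$. The shooting map
$$(s,\psi(0),\nu(0))\mapsto\big(s,\ \psi(1),\ \nu(1)-\min\{0,\nu_*(1)+y(1)/\epsilon\}\big)$$
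is continuous. It is injective, since two solutions with the same image satisfy the hypotheses of Lemma 3.1 with $E_0=0$. By invariance of domain, its image is open. Hence $\Sigma$ is open, and $1\in\Sigma$.

Let $\epsilon\to0$. By Lemma 3.2, a subsequence of the solutions for $s=1$ converges uniformly to a Lipschitz solution of (2)–(3) with $y\ge0$, $\dot\nu\ge0$, and $\nu(1)\le0$. Suppose the limit has $y_i(t)>0$. Then, for small $\epsilon$, (13) forces $\dot\nu_i=0$ in a fixed neighborhood of $t$, and $\nu_i(1)=0$ if $t=1$. So the limit satisfies (4). □

**LEMMA 3.4.** *Let $w$ be a close extremal for $(p,\xi)$, and put $\eta=\psi(0)-\nabla g_p(\xi)^{\mathsf T}\nu(0)$. If $(\bar x,\bar u)$ is feasible for $(p,\bar\xi)$ and lies within $r$ of $(x_*,u_*)$ in $L^\infty$, then*
$$\int_0^1\big(h_p(\bar x,\bar u)-h_p(x,u)\big)dt\ge\eta^{\mathsf T}(\bar\xi-\xi)+\frac\gamma4\|\bar u-u\|_{L^2}^2-c|\bar\xi-\xi|^2.$$

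*Proof.* By (4), $\int_0^1\nu^{\mathsf T}\frac d{dt}g_p(\bar x)\,dt\ge-\nu(0)^{\mathsf T}g_p(\bar\xi)$, with equality when $\bar x=x$. Expressing $h_p$ through $H_p$ and integrating the $\psi$ term by parts, we bound the left side below by
$$\psi(0)^{\mathsf T}(\bar\xi-\xi)-\nu(0)^{\mathsf T}(g_p(\bar\xi)-g_p(\xi))+\int_0^1\big[H_p(\bar x,\psi,\bar u,\nu)-H_p(w)-\nabla_xH_p(w)^{\mathsf T}(\bar x-x)\big]dt.$$
Since $\nabla_uH_p(w)=0$, the integrand equals $\frac12q(\bar x-x,\bar u-u)+O(r)(|\bar x-x|^2+|\bar u-u|^2)$. The conclusion follows from (12), whose proof used only the state equation. □

## 4. The two-sided estimate

Fix two close extremals and set
$$z=\delta y,\qquad m=-\delta\dot\nu,\qquad\Theta(t)=|\delta\nu(1)|+\int_t^1|m|\,ds.$$
The function $\Theta$ is nonincreasing, and $|\delta\nu|\le\Theta$. By (4), $z_im_i\ge0$ a.e. and $z_i(1)\delta\nu_i(1)\ge0$ for each $i$. On $T_j$ we have $m_{J^c}=0$, and (9), (iii), and Lemma 3.2 give

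$$L|\ddot z_J-\Gamma m_J|\le\tfrac14|m|+c(E+|\delta w|).\tag{15}$$

By Lemma 2.2, the function $\varphi=\Psi(z_J)$ satisfies

$$\varphi''\ge\tfrac12|m|-c(E+|\delta w|)\quad\text{on }T_j.\tag{16}$$

Fix a smooth $\chi:T_0\to[0,1]$ that equals $1$ on $[0,\rho]$ and vanishes near $2\rho$. For $0<t\le\rho$, we shall use the identities

$$\int_{T_0}\chi(s)\min\{s,t\}\,\varphi''(ds)=\varphi(0)-\varphi(t)+t\int_{T_0}\chi''\varphi\,ds,\tag{17}$$
$$\int_0^t\Theta\,ds=\int_0^\rho\min\{s,t\}|m(s)|\,ds+t\,\Theta(\rho).\tag{18}$$

The first step is a Lipschitz estimate in $L^1$. We use (16) near $t=0$ and Lemma 3.1 on the rest of the interval.

**LEMMA 4.1.** *We have $\|\delta x\|_{W^{1,1}}+\|\delta\psi\|_{W^{1,1}}+\|\delta u\|_{L^1}+\|\Theta\|_{L^1}+\Theta(\rho)\le cE$.*

*Proof.* Let $Z=E+\|\delta u\|_{L^1}+\|\delta\nu\|_{L^1}$. By Gronwall's inequality, $\delta x$ and $\delta\psi$ are bounded by $cZ$ in $W^{1,1}$. Hence $e\le cZ$ and $0\le\varphi\le cZ$.

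On the last interval, (11) and (iii) give, for small $r$,
$$L|\dot z_J(1)+\Gamma\delta\nu_J(1)|\le\tfrac12|\delta\nu(1)|+cZ.$$
Apply (8) to the vectors $z_J(1)$ and $h\,\delta\nu_J(1)$, compare with $z_J(1-h)$, and let $h\downarrow0$. The result is
$$\varphi'(1-)\le-\tfrac12|\delta\nu(1)|+cZ.$$
Choose smooth functions $\chi_j\ge0$ on $T_j$, vanishing near each endpoint of $T_j$ other than $1$, whose sum is at least $1$ on $[\rho,1]$. Let the last one equal $1$ near $t=1$. Multiplying (16) by $\chi_j$, integrating twice by parts, and adding, we obtain $\Theta(\rho)\le cZ$.

Since $\varphi(0)\le cE$ and $\varphi(t)\ge0$, relations (16)–(18) now give

$$t\,\Theta(t)\le\int_0^t\Theta\,ds\le c(E+tZ),\qquad0<t\le\rho.\tag{19}$$

Let $0<\theta\le\rho$. By (10) and (19), the $L^1(0,\theta)$ norms of $\delta u$ and $\delta\nu$ are at most $c(E+\theta Z)$. Consequently,
$$E_\theta\le c(E+\theta Z),\qquad|\delta\nu(\theta)|\le c(E+\theta Z)/\theta.$$
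Lemma 3.1 then bounds $\|\delta w\|_{L^2(\theta,1)}$ by $c\theta^{-1/2}(E+\theta Z)$. Adding the contributions of the two subintervals, we have
$$Z\le c\theta^{-1/2}E+c\theta^{1/2}Z,$$
with $c$ independent of $\theta$. A small fixed $\theta$ gives $Z\le cE$, and all the stated bounds follow. □

**LEMMA 4.2.** *For all $t\in[0,1]$, we have $E+|\delta u(t)|\asymp E+|\delta\nu(t)|\asymp E+\Theta(t)$.*

*Proof.* By (10) and Lemma 4.1, $|\delta u|\le c(E+|\delta\nu|)\le c(E+\Theta)$. It remains to show that $\Theta(t)\le c(E+|\delta u(t)|)$. For $t\ge\rho$, this is contained in Lemma 4.1. For $t<\rho$, integrate (16) against $\chi$ over $(t,2\rho)$ and use (10):
$$\frac12\int_t^\rho|m|\,ds\le-\varphi'(t+)+cE\le L|\dot z(t)|+cE\le c(E+|\delta u(t)|).\qquad\square$$

**LEMMA 4.3.** *For all $t\in(0,1]$, we have $\int_0^t(E+\Theta)\,ds\asymp\int_0^t(E+\pi)\,ds$.*

*Proof.* Put $\sigma_i=1$ if $\bar y_i(0)\le y_i(0)$ and $\sigma_i=-1$ otherwise. In arguments about a single component, we may assume $\sigma_i=1$, so that $\mu_i=\bar\nu_i$. The other case follows by interchanging the extremals.

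*Upper bound.* For $t\ge\rho$, Lemma 4.1 suffices. For $t<\rho$, we remove the initial value of $z$ without losing the sign condition. Define
$$b_i(s)=\sigma_i\int_s^1\pi_i,\qquad\tilde z=z-b,\qquad\tilde m=m-\ddot b.$$
Then $\tilde z(0)=0$, $|\tilde z|\le cE$, and $|\ddot b|\le|\dot\pi|$.

We claim that $\tilde z_i\tilde m_i\ge0$ a.e. On the terminal interval where $\pi_i=0$, we have $b_i=0$, and nothing has changed. Where $\pi_i>0$, we have $\ddot b_i=\dot{\bar\nu}_i$, and so $\tilde m_i=-\dot\nu_i$. Since $y_i\dot\nu_i=0$,
$$\tilde z_i\tilde m_i=\dot\nu_i(\bar y_i+b_i)\ge0.$$

By (15) and Lemma 2.2, the function $\tilde\varphi=\Psi(\tilde z_J)$ satisfies
$$\tilde\varphi''\ge\tfrac12|m|-c(E+|\delta w|+|\dot\pi|)\quad\text{on }T_0.$$
Apply (17) to $\tilde\varphi$, which vanishes at $0$, and note that
$$\int_0^1\min\{s,t\}|\dot\pi(s)|\,ds=\int_0^t(\pi(s)-\pi(1))\,ds.$$
With (18) and Lemma 4.1, this gives $\int_0^t\Theta\le c\int_0^t(E+\pi)$.

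*Lower bound.* Let $\Lambda(t)=\int_0^t(E+\Theta)$. Then $\Lambda(t)/t$ is nonincreasing. Fix $i$ with $\Delta_i>0$ and $\sigma_i=1$. Let $\tau>0$ be the first zero of $y_i$, with $\tau=1$ if there is none. Then
$$\Delta_i\le c\Lambda(\tau).$$
Indeed, if $y_i(\tau)=0$, then $z_i(0)=\Delta_i$, $z_i(\tau)\le0$, and $|\dot z|\le c(E+\Theta)$. Otherwise $\Delta_i\le cE\le c\Lambda(1)$. This proves $\int_0^t\pi_i\le c\Lambda(t)$ for $t\ge\tau$.

On $[0,\tau]$, the multiplier $\nu_i$ is constant. Hence $\pi_i=(a+\delta\nu_i)_+$ there, where $a=\ell_i-\nu_i(0)$. Integrating $a\le\pi_i+\Theta$ over $[0,\tau]$ gives $a\le c\Lambda(\tau)/\tau$. For $t\le\tau$, it follows that
$$\int_0^t\pi_i\le ct\,\Lambda(\tau)/\tau+\Lambda(t)\le c\Lambda(t).$$
Summation over $i$ completes the proof. □

*Proof of Theorem 1.1.* Lemma 3.3 gives existence and uniqueness, and Lemma 3.4 with $\bar\xi=\xi$ gives strict local optimality. The bounds for $\delta x$ and $\delta\psi$ are in Lemma 4.1. Lemmas 4.2 and 4.3 give (6), for both $\delta u$ and $\delta\nu$.

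For (7), we use the Hardy–Littlewood–Pólya principle [2, Chapter 2]: if $F_1,F_2$ are nonnegative and nonincreasing, and $\int_0^tF_1\le\int_0^tF_2$ for all $t$, then $\|F_1\|_{L^\alpha}\le\|F_2\|_{L^\alpha}$ for $1\le\alpha\le\infty$. Applied in both directions to multiples of $E+\Theta$ and $E+\pi$, it shows that their norms are comparable. Lemma 4.2 finishes the proof. □

*Proof of Corollary 1.2.* The function $\pi_i$ is nonnegative, uniformly Lipschitz by Lemma 3.2, and has integral $\Delta_i\le cE\le c$. Hence $\pi_i(0)\le c\sqrt{\Delta_i}$. Part (a) follows from (7) and $\|\pi_i\|_{L^\alpha}\le\pi_i(0)^{1-1/\alpha}\Delta_i^{1/\alpha}$.

For (b), let $d=\min\{y_i(0),\bar y_i(0)\}$. The slack that starts at $d$ has a bounded second derivative, and its first derivative vanishes at each of its zeros $t\in(0,1)$. Such a zero therefore satisfies $d\le ct^2$. Thus $\pi_i$ is constant on an initial interval of length at least $\sqrt d/c$, and $\pi_i(0)\sqrt d\le c\Delta_i$. Combining the two bounds for $\pi_i(0)$, we obtain
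$$\pi_i(0)\le c\big(\sqrt{d+\Delta_i}-\sqrt d\big).$$
By (9) and Lemma 4.1, the left side of (b) is at most $c(E+\Theta(0))$. Letting $t\to0$ in Lemma 4.3 bounds this by $c(E+\pi(0))$.

In (c), the last display shows that $\pi_i=O(E)$ for $i\notin\mathcal A(0)$. For $i\in\mathcal A(0)$, we have $\mu_i=\nu_{*i}$. If this function is constant on $[0,\tau]$, then $\pi_i\le\Delta_i/\tau$. This proves sufficiency.

Conversely, suppose that $\nu_{*i}(t)>\nu_{*i}(0)$ for all $t>0$. Then $i\in\mathcal A(0)$. Take $p=p_*$ and $\xi=\xi_*+sv$, with $v$ from $T_0$ and $s\downarrow0$. We have $E\asymp\Delta_i\asymp s$, and the length $\tau_s$ of the support of $\pi_i$ tends to zero. Hölder's inequality gives $\|\pi_i\|_{L^\alpha}/\Delta_i\ge\tau_s^{1/\alpha-1}\to\infty$, and (7) proves necessity. □

## 5. The feedback and the value function

Fix $s_0<1$, and consider (1) on $[s,1]$ with $x(s)=\xi$, where $0\le s\le s_0$. The restriction of $w_*$ satisfies our three conditions. Coercivity holds with the same $\gamma$, as one sees by extending variations by zero.

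In sections 3 and 4, we may use the same finite list of local data, with $\rho=(1-s)/N$ and the intervals $T_j$ translated by $s$. The constants depend on $s$ only through a lower bound for $\rho$. All the preceding results therefore hold uniformly in $s\in[0,s_0]$.

Take $p=p_*$ and omit it from the notation. For small $r_0>0$, let
$$\Omega=\{(s,\xi):0\le s\le s_0,\ |\xi-x_*(s)|\le r_0,\ g(\xi)\le0\}.$$
For the close extremal issuing from $(s,\xi)\in\Omega$, let $X(t;s,\xi)$ be its state and $V(s,\xi)$ its cost, and put
$$\kappa(s,\xi)=u(s),\qquad\eta(s,\xi)=\psi(s)-\nabla g(\xi)^{\mathsf T}\nu(s).$$
By uniqueness, $u(t)=\kappa(t,x(t))$ whenever $(t,x(t))\in\Omega$. Thus $\kappa$ is a locally optimal feedback and $V$ is the local value function.

**THEOREM 5.1.** *Under the hypotheses of Theorem* 1.1, *the following hold on $\Omega$.*

(a) *With square roots taken componentwise,*
$$|\kappa(s,\xi)-\kappa(\bar s,\bar\xi)|\le c\Big(|s-\bar s|+|\xi-\bar\xi|+\big|\sqrt{-g(\xi)}-\sqrt{-g(\bar\xi)}\big|\Big).$$

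(b) *For fixed $s$, we have $|\kappa(s,\xi)-u_*(s)|=O(|\xi-x_*(s)|)$ if and only if $\nu_*$ is constant on a right neighborhood of $s$.*

(c) *The function $\eta(s,\cdot)$ is Hölder continuous with exponent $1/2$, and*
$$|V(s,\bar\xi)-V(s,\xi)-\eta(s,\xi)^{\mathsf T}(\bar\xi-\xi)|\le c|\bar\xi-\xi|^{3/2}.$$

(d) *If $x$ is absolutely continuous on $[s,t]$, has its graph in $\Omega$, and satisfies $\dot x=f(x,\kappa(\cdot,x))+\omega$ with $\omega\in L^1$, then*
$$|x(t)-X(t;s,x(s))|\le c\|\omega\|_{L^1(s,t)}.$$

Part (d) says that, within $\Omega$, the closed loop has unique forward solutions and its error is at most proportional to the disturbance, even where the feedback is not Lipschitz.

*Proof.* (a) Let $s\le\bar s$. Since $\kappa$ is bounded, we may assume that $\bar s-s$ is small. Embed the problem in the family $(pf,ph,g)$, where $p$ is a scalar near $1$. If $\bar w$ is the extremal issuing from $(\bar s,\bar\xi)$ and $\bar p=(1-\bar s)/(1-s)$, then $t\mapsto\bar w(1-\bar p(1-t))$ is an extremal on $[s,1]$ for $(\bar p,\bar\xi)$. It lies within $r/2+c(\bar s-s)$ of $w_*$, so it is close. Corollary 1.2(b) gives the estimate.

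(b) Letting $t\to0$ in (6) and comparing with (7) shows that $E+|\delta u(0)|\asymp E+\|\delta u\|_{L^\infty}$. Apply this and Corollary 1.2(c) on $[s,1]$.

(c) Hölder continuity follows from Theorem 1.1 and Corollary 1.2(a). Lemma 3.4, applied with the two extremals in both orders, bounds the left side by $|\delta\eta||\delta\xi|+c|\delta\xi|^2$.

(d) Put $F(\tau)=X(t;\tau,x(\tau))$ for $s\le\tau\le t$. For $\tau<\tau'$, compare on $[\tau',1]$ the extremals issuing from $(\tau,x(\tau))$ and $(\tau',x(\tau'))$. Theorem 1.1 and Lemma 3.2 give
$$|F(\tau')-F(\tau)|\le c\big|x(\tau')-x(\tau)-(\tau'-\tau)f(x(\tau),\kappa(\tau,x(\tau)))\big|+c(\tau'-\tau)^2.$$
Hence $F$ is absolutely continuous and $|\dot F|\le c|\omega|$ a.e. Integrate from $s$ to $t$. □

Under strict complementarity at the initial time, the non-Lipschitz part of the solution can be identified exactly. Return to the initial time $0$, let $J=\mathcal A(0)\ne\emptyset$, and put
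$$G=K_J(0)B(0),\qquad\Gamma=GR(0)^{-1}G^{\mathsf T}.$$
For vectors $\lambda>0$ and $d\ge0$ indexed by $J$, consider

$$\Phi(d)=\min\Big\{\int_0^\infty\big(\tfrac12\dot Y^{\mathsf T}\Gamma^{-1}\dot Y+\lambda^{\mathsf T}Y\big)dt:\ Y(0)=d,\ Y\ge0\Big\}.\tag{20}$$

The substitution $Y\mapsto a^2Y(\cdot/a)$ shows that $\Phi$ is positively homogeneous of degree $3/2$. For one constraint, $\Phi(d)=\frac23\sqrt{2\lambda/\Gamma}\,d^{3/2}$.

**THEOREM 5.2.** *In addition to the hypotheses of Theorem* 1.1, *suppose that $\dot\nu_{*J}(t)=\lambda+O(t)$ for a.e. $t$ near $0$, where all components of $\lambda$ are positive. Let $g_p(\xi)\le0$, let $E=\|p-p_*\|+|\xi-\xi_*|$ be small, and put $d=-g_p(\xi)_J$. Then* (20) *has a unique minimizer $Y$, it vanishes for $t\ge c\sqrt{|d|}$, and*
$$\|u-u_*+R(0)^{-1}G^{\mathsf T}\Gamma^{-1}\dot Y\|_{L^\infty(0,1)}\le cE.$$
*For $p=p_*$,*
$$V(0,\xi)=V(0,\xi_*)+\eta(0,\xi_*)^{\mathsf T}(\xi-\xi_*)+\Phi(d)+O(|\xi-\xi_*|^2).$$

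*Proof.* Restricted to $[0,1]$, problem (20) is an instance of (1). It satisfies our conditions at $d=0$, with $Y=0$, adjoint $(1-t)\lambda$, and multiplier $(t-1)\lambda$. For small $d$, Theorem 1.1 provides an extremal with $|Y|\le c|d|$. If $\hat\lambda\ge0$ is the derivative of its multiplier, then
$$\ddot Y=\Gamma(\lambda-\hat\lambda),\qquad Y^{\mathsf T}\hat\lambda=0,\qquad Y(1)^{\mathsf T}\Gamma^{-1}\dot Y(1)=0.$$
Thus $\phi=\frac12Y^{\mathsf T}\Gamma^{-1}Y$ satisfies $\dot\phi(1)=0$ and $\ddot\phi\ge\lambda^{\mathsf T}Y\ge12c_1^2\sqrt\phi$ for some $c_1>0$.

The difference $\phi-(\phi(0)^{1/4}-c_1t)_+^4$ is convex wherever it is positive. It vanishes at $0$ and, for small $d$, has zero derivative at $1$. It is therefore nonpositive, and $Y=0$ for $t\ge t_d:=c\sqrt{|d|}$. By strict convexity, $Y$ is the unique minimizer on $[0,1]$. Since the integrand is nonnegative, its extension by zero is the unique minimizer in (20).

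Take $\bar w=w_*$. After decreasing $\rho$ and $r$, we may assume that $T_0$ carries the present $J$ and $\Gamma$, and that $\dot\nu_{*J}=\lambda+O(t)>0$ there. Then $y_{*J}=0$ on $T_0$. Take $E$ so small that $t_d\le\rho$. By (9) and Lemma 3.2,
$$\ddot y_J=-\Gamma\delta\dot\nu_J+O(E+|\delta w|+t|\delta\dot\nu|)\quad\text{on }T_0.$$
The remainder has $L^1$ norm $O(E)$ by Lemma 4.1, since $\int_0^1t|\delta\dot\nu|\,dt\le\|\Theta\|_{L^1}$.

Let $\tilde\lambda$ equal $\hat\lambda$ on $[0,t_d]$ and $\dot\nu_{*J}$ afterward. Then $\ddot Y-\Gamma(\dot\nu_{*J}-\tilde\lambda)$ has $L^1$ norm $O(t_d^2)=O(E)$. The functions $z=y_J-Y$ and $m=\tilde\lambda-\dot\nu_J$ consequently satisfy, on $T_0$,
$$z_im_i\ge0,\qquad z(0)=0,\qquad|z|\le cE,\qquad\|\ddot z-\Gamma m\|_{L^1}\le cE.$$
The right derivative of $\Psi(z)$ at $0$ is nonnegative. Integrating the inequality of Lemma 2.2 against $\chi$ therefore gives $\|m\|_{L^1(0,\rho)}\le cE$. Hence $\|\delta\dot\nu_J+\Gamma^{-1}\ddot Y\|_{L^1(0,\rho)}\le cE$. Since $\Theta(\rho)\le cE$, we obtain, uniformly on $[0,1]$,

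$$\delta\nu_J=-\Gamma^{-1}\dot Y+O(E),\qquad\delta\nu_{J^c}=O(E).\tag{21}$$

Linearizing $\nabla_uH=0$ gives $\delta u=R^{-1}(KB)^{\mathsf T}\delta\nu+O(E+|\delta w|^2)$. Here $|\delta w|^2\le cE$ by Corollary 1.2(a). Also $t|\delta\nu(t)|\le\|\Theta\|_{L^1}\le cE$, so the matrices may be evaluated at $t=0$. This proves the estimate for $u$.

Theorem 5.1(c), applied to (20) on $[0,1]$, gives $\nabla\Phi(d)=-\Gamma^{-1}\dot Y(0)$. By (21),
$$\eta(0,\xi)=\eta(0,\xi_*)-\nabla g_J(\xi)^{\mathsf T}\nabla\Phi(d)+O(|\xi-\xi_*|).$$
Thus the gradient of $V(0,\xi)-\Phi(-g_J(\xi))$ on the feasible set is $\eta(0,\xi_*)+O(|\xi-\xi_*|)$. Integration along the feasible path (14), whose length is $O(|\xi-\xi_*|)$, completes the proof. □

## 6. Remarks

The closest earlier work is that of Dontchev and Hager [7]. For $\mathcal A(0)=\emptyset$, they prove Lipschitz stability in $L^2$, Hölder stability with exponent $2/3$ in $L^\infty$, and Lipschitz stability in $L^\infty$ when the contact points are separated. They require less smoothness than we do and measure perturbations by a residual that is weaker than our $E$, so Theorem 1.1 does not contain their estimates. Malanowski [12] treats stability in $L^2$ by another method. Bonnans and Hermant [3] study sensitivity and changes of arc structure for one first-order constraint. As far as we know, this line of work has not covered constraints active at the initial time, and two-sided estimates such as (6)–(7) have not appeared. Like [7], we assume that the reference extremal is Lipschitz continuous, a regularity property that goes back to Hager [10].

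For problems with control constraints, Dontchev, Krastanov, and Veliov [8] obtain a Lipschitz optimal feedback under coercivity. Theorem 5.1 shows how that conclusion changes for state constraints. The exponent $3/2$ for one smooth obstacle is classical in the geometric obstacle problem [1]. Cannarsa, Capuani, and Cardaliaguet [6] prove semiconcavity with the corresponding fractional modulus for variational problems in a smooth domain. Their estimate is one-sided and does not require our coercivity condition. Theorems 5.1(c) and 5.2 apply to control systems and to corners, and the latter gives the singular term itself. Square roots of slacks, viewed as functions of time, also occur in the numerical method of Trélat and Mortari [13].

Several ideas in the proofs come from elsewhere. The scalar case of Lemma 2.2 is Kato's inequality [11], and its use for $L^1$ estimates is in the spirit of Brezis and Strauss [5]. Norms adapted to a family of reflection directions were introduced by Dupuis and Ishii [9] for the Skorokhod problem. Lemma 2.1 follows that idea, with the added term $|m|$, which controls the multipliers and absorbs the variation of $\Gamma_p(w)$. The overlapping intervals of section 3 are modeled on [7]. The argument for Theorem 5.1(d) is the standard error formula for Lipschitz semigroups [4].

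The integrals in (6) cannot be removed. If $u^2/2$ is replaced by $2u^2$ in the example of section 1, then $\pi$ is unchanged, while $|u(t)|=\frac14(2\sqrt{2\xi}-t)_+$ is still of order $\sqrt\xi$ at the first zero of $\pi$.

Finally, the restriction to first-order constraints is essential. Minimize $\|u\|_{L^2}^2$ subject to $\ddot x=u$, $x\ge0$, $x(0)=s^4$, and $\dot x(0)=-s$, for small $s>0$. By the Cauchy–Schwarz inequality, feasibility at $t=2s^3$ forces $\|u\|_{L^2}^2\ge3/(8s)$. The optimal controls are thus unbounded as $s\to0$, although the solution for $s=0$ is $u=0$.
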